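\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\BB}{\mathcal B}
\newcommand{\CC}{\mathcal C}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\dist}{dist}

\title{Stability constants for nonuniform sampling of\\ multiscale functions at the Landau rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandlimited two-scale function $f(x,x/\epsilon)$ with $K=2M+1$ microscale harmonics can be recovered at the Landau rate from clusters of $K$ samples, with spacing $\delta x$ inside a cluster and period $\Delta x>\epsilon$. The stability constant given by Engquist and Frederick grows faster than exponentially in $K$. For $\delta x=\epsilon/K$ we determine the best constant at the Landau rate up to an absolute factor, for all $M$ and all $\Delta x/\epsilon$. It is bounded in $K$ for each ratio $\Delta x/\epsilon$, and it can be large only when this ratio is close to $1$ or $2$. For $\delta x=\epsilon/(K+s)$, with $s\ge0$ and the ratio fixed, it is bounded in $K$ exactly when $s<1/2$. We also find, up to an additive absolute constant, the least ratio of frame bounds among all sampling sets of Landau density for these functions.
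\end{abstract}

\section{Introduction}

A numerical method for a problem with widely separated scales cannot afford to resolve the finest scale everywhere. The heterogeneous multiscale method (HMM) \cite{HMM} therefore uses a coarse grid and attaches a small, finely resolved patch to each of its points. Engquist and Frederick \cite{EF} recognized such a mesh as a periodic nonuniform sampling set. They proved that it determines bandlimited multiscale functions at the lowest rate allowed by Landau's theorem \cite{Landau}.

Their stability constant grows faster than exponentially with the number of microscale harmonics. Taken at face value, this suggests that refining the microscale model destroys stability. We show that it does not, provided that each patch covers one period of the microstructure. For this mesh, Theorem~\ref{thm:main} gives matching upper and lower bounds for the best constant at the Landau rate, uniformly in all parameters. Theorem~\ref{thm:short} treats shorter patches, and Theorem~\ref{thm:opt} finds how much can be gained by using any other set of the same density.

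The functions and grids are introduced in \S\ref{sec:setting}, and earlier estimates are reviewed in \S\ref{sec:bg}. The results are stated in \S\ref{sec:main} and proved in \S\ref{sec:proofs}. Section~\ref{sec:concl} contains conclusions.

\section{Multiscale functions and their grids}\label{sec:setting}

Let $f(x,y)$ be $1$-periodic in $y$, with frequencies in $[-N,N]\times[-M,M]$, where $M\ge1$ is an integer and $0<2N<1/\epsilon$. Then
\[
f^\epsilon(x)=f(x,x/\epsilon)=\sum_{|m|\le M}f_m(x)e^{2\pi imx/\epsilon},
\]
where each $f_m$ has spectrum in $[-N,N]$. The spectrum of $f^\epsilon$ thus lies in
\[
\Omega=\bigcup_{|m|\le M}\big([-N,N]+m/\epsilon\big),
\]
a union of $K=2M+1$ disjoint bands. The grid of \cite{EF} is
\begin{equation}\label{eq:X}
X=\{j\Delta x+k\delta x: j\in\ZZ,\ 0\le k<K\},\qquad
\epsilon<\Delta x\le\frac1{2N},\quad 0<\delta x\le\frac\epsilon K .
\end{equation}
We describe it by the dimensionless numbers
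\[
r=\frac{\Delta x}{\epsilon}>1,\qquad T=\frac r{r-1},\qquad Q=\frac{\epsilon}{\delta x},\qquad s=Q-K\ge0 .
\]
A patch of $K$ cells of length $\delta x$ falls short of a full period by $s$ cells.

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Constants are absolute unless stated otherwise. The fractional part of $x$ is $\{x\}$.

\section{Sampling theory and earlier estimates}\label{sec:bg}

\begin{definition}
Let $\BB(S)$ be the space of functions in $L^2(\RR)$ whose transform $\hat f(\xi)=\int f(x)e^{-2\pi ix\xi}dx$ vanishes off $S$. The frame bounds of a discrete set $Y$ for $\BB(S)$ are the best constants in
\[
A\|f\|_2^2\le\sum_{y\in Y}|f(y)|^2\le B\|f\|_2^2,\qquad f\in\BB(S).
\]
For $S=\Omega$ we put $\cond(Y)=B/A$, with the value $\infty$ if $A=0$ or $B=\infty$. The \emph{stability constant} of the grid \eqref{eq:X} is the least $\CC$ such that
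\begin{equation}\label{eq:C}
\|f^\epsilon\|_2^2\le\CC\,\frac{\Delta x}{K}\sum_{y\in X}|f^\epsilon(y)|^2,\qquad f^\epsilon\in\BB(\Omega).
\end{equation}
\end{definition}

Landau's theorem \cite{Landau} says that if $S$ is a finite union of bounded intervals and $0<A\le B<\infty$, then the lower Beurling density satisfies $D^-(Y)\ge|S|$. The grid $X$ has the Landau density $2NK$ when $\Delta x=1/(2N)$. We also use the following known results.

\begin{theorem}[Kadec, Avdonin]\label{thm:kadec}
Let $y_m$ be real numbers with $|y_m|\le b$.

{\rm(i)} If $b<1/4$, then $\{e^{2\pi i(m+y_m)\xi}\}_{m\in\ZZ}$ is a Riesz basis of $L^2(0,1)$ with lower bound at least $(\cos\pi b-\sin\pi b)^2=1-\sin2\pi b$ \cite{Kadec}.

{\rm(ii)} If $b<1/4$, the matrix $(e^{2\pi ik(m+y_m)/K})_{|k|\le M,\,0\le m<K}$ has $\sigma_{\min}^2\ge K(1-\sin2\pi b)$ \cite{YT,ADL}.

{\rm(iii)} Suppose that $1+y_{m+1}-y_m\ge\delta>0$ and that all means of $q$ consecutive $y_m$ have modulus at most $\gamma<1/4$. Then the system in {\rm(i)} is a Riesz basis \cite{Avdonin}, with bounds depending only on $b,\delta,q,\gamma$ \cite{Lindner}.
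\end{theorem}

At the Landau rate, the estimate in the arXiv version of \cite{EF} reads $\CC\le K\sin(\pi/(TQ))^{-2M}$. The right side is at least $K(KT/\pi)^{2M}$. Frederick \cite{Fred} gave a variant in all dimensions, with a constant that is still at least exponential in $M$. Both bounds need corrections; see Remark~\ref{rem:corr}.

Better estimates follow from recent work on Fourier matrices. When $s=0$, Lemma~\ref{lem:fiber} below leads to equispaced nodes displaced by at most $1/(2r)$ of their spacing. Theorem~\ref{thm:kadec}(ii) and a theorem of Chen, Lin and Zhang \cite[Theorem 1.4]{CLZ} then give, respectively,
\begin{equation}\label{eq:known}
\CC\le\frac1{1-\sin(\pi/r)}\quad(r>2),\qquad
\CC\lesssim T^2K^{4/r-2}\log^2K\quad(1<r\le2).
\end{equation}
For general displacements of this size the power of $K$ cannot be removed \cite[Theorem 1.5]{CLZ}. Our nodes, however, form a rounded arithmetic progression. Avdonin's theorem has been applied to such sequences in \cite{KL,KN,PRW} to construct Riesz bases. This suggests boundedness in $K$ for fixed $r$, but does not give the size of the constant.

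For equispaced nodes on an arc, the growth is exponential \cite{Barnett}, and Shah and Urschel \cite{SU} found the exact rate in the square case. The least ratio of frame bounds at the Landau density has been determined by Huang \cite{Huang} for two equal bands.

\section{Main result}\label{sec:main}

Let $\kappa\in(0,1]$ be congruent to $2Mr$ modulo $1$, and put
\[
\Sigma=\sum_{1\le j\le T}(T/j)^{2-2\kappa}.
\]
Then $T\lesssim\Sigma\lesssim T^2$. For fixed $\kappa$ and large $T$, the sum has order $T^{2-2\kappa}$ if $\kappa<1/2$, order $T\log T$ if $\kappa=1/2$, and order $T$ if $\kappa>1/2$.

\begin{theorem}\label{thm:main}
Let $M\ge1$, $\Delta x=1/(2N)>\epsilon$ and $\delta x=\epsilon/K$. If $r$ is an integer, then $\CC=1$. For every other $r>1$,
\begin{equation}\label{eq:main}
\CC\asymp\Sigma+\log^2\Big(1+\min\Big(K,\frac1{|r-2|}\Big)\Big),
\end{equation}
with absolute constants. In particular, for such $r$,
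\begin{equation}\label{eq:sup}
\sup_{M\ge1}\CC\asymp\Big(\frac r{r-1}\Big)^2+\log^2\Big(1+\frac1{|r-2|}\Big).
\end{equation}
In all cases $\cond(X)\asymp\CC$.
\end{theorem}

Compared with \eqref{eq:known}, the growth in $K$ disappears for each $r>1$, and the singularity $(r-2)^{-2}$ becomes a squared logarithm. The next theorem covers the remaining microscale spacings in \eqref{eq:X}.

\begin{theorem}\label{thm:short}
Let $\Delta x=1/(2N)>\epsilon$ and $\delta x=\epsilon/(K+s)$ with $s\ge0$.

{\rm(a)} Fix $r$ and $s$. Then $\sup_M\CC<\infty$ if and only if $s<1/2$. If $s\ge1/2$, then $\CC=K^{2s-1+o(1)}$ as $M\to\infty$.

{\rm(b)} There is an absolute constant $c$ such that, for all $M$, $r$ and $s$,
\[
K^{-c}\,\Pi\le\CC\le T^2K^c\,\Pi,\qquad \Pi=\prod_{j=1}^M\cot^4\frac{\pi j\,\delta x}{\epsilon}.
\]
\end{theorem}

The exponential rate in (b) is that of equispaced nodes, known from \cite{SU}. Part (b) shows that it persists for nonintegral $r$.

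Decreasing $N$ only shrinks $\BB(\Omega)$. Hence \emph{all upper bounds for $\CC$ in these two theorems hold whenever $\epsilon<\Delta x\le1/(2N)$}, and together they cover the whole range of \cite{EF}.

Finally, we allow arbitrary sampling sets.

\begin{theorem}\label{thm:opt}
Let $M\ge1$, $0<2N\epsilon<1$ and $T=1/(1-2N\epsilon)$. There is an absolute constant $C$ such that
\[
\min(K,T)-2\le\inf_{D^-(Y)=2NK}\cond(Y)\le\min(K,T)+C .
\]
The upper bound holds for an explicit union of clusters of $K$ equally spaced points.
\end{theorem}

\subsection{Vandermonde structure of the samples}

For $\theta\in[0,1)$ and $m\in\ZZ$, put
\[
\psi_m=\frac1r\Big(\frac12-\{mr+\theta\}\Big).
\]
Let $u^\theta$ be the $K$-periodic sequence that equals $\psi_m$ for $0\le m<K$. For any real $K$-periodic sequence $u$, define
\[
V_Q(u)=\big(e^{2\pi ik(m+u_m)/Q}\big)_{|k|\le M,\ 0\le m<K},\qquad \Gamma_Q(u)=K\|V_Q(u)^{-1}\|^2 .
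\]
The norm is the spectral norm, and we drop the subscript when $Q=K$. The following reduction is standard in multicoset sampling; compare \cite{VB,Fred}.

\begin{lemma}\label{lem:fiber}
Let $\Delta x=1/(2N)$ and $0<\delta x\le\Delta x/K$. The frame bounds of $X$ satisfy
\[
A\Delta x=\min_\theta\sigma_{\min}(V_Q(u^\theta))^2,\qquad B\Delta x=\max_\theta\|V_Q(u^\theta)\|^2 .
\]
In particular, $\CC=\max_\theta\Gamma_Q(u^\theta)\ge1$.
\end{lemma}

\begin{proof}
After a dilation and a modulation, $\Delta x=1$ and the bands are $(mr-1,mr]$, $0\le m<K$. The map $\theta\mapsto\xi_m=\lfloor mr+\theta\rfloor-\theta$ takes $[0,1)$ onto the $m$th band and preserves measure. Therefore
\[
f(j+k\delta x)=\int_0^1e^{-2\pi ij\theta}\sum_m\hat f(\xi_m)e^{2\pi ik\xi_m\delta x}\,d\theta .
\]
By Parseval's identity,
\[
\sum_{y\in X}|f(y)|^2=\int_0^1\sum_{k=0}^{K-1}\Big|\sum_m\hat f(\xi_m)e^{2\pi ik\xi_m\delta x}\Big|^2d\theta,\qquad
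\|f\|_2^2=\int_0^1\sum_m|\hat f(\xi_m)|^2d\theta .
\]
Since $\xi_m\delta x=(m+\psi_m-\frac1{2r})/Q$, the matrix here differs from $V_Q(u^\theta)$ by unimodular row and column factors. Its singular values depend only on the integers $\lfloor mr+\theta\rfloor$, so they are right-continuous step functions of $\theta$. The functions $\hat f(\xi_m)$ are arbitrary in $L^2(0,1)$, and the formulas follow. Each column has norm $\sqrt K$, so $\Gamma_Q\ge1$.
\end{proof}

Consecutive nodes $m+\psi_m$ are at least $\lfloor r\rfloor/r>1/2$ apart. For $Q\ge K$, the gap from the last node to the first, modulo $Q$, is at least $1-1/r=1/T$. Also, expanding $e^{2\pi ikw_m/K}$ in a power series gives
\begin{equation}\label{eq:taylor}
\|V(u+w)-V(u)\|\le(e^{\pi\|w\|_\infty}-1)\|V(u)\|,\qquad \|V(u)\|\le e^{\pi\|u\|_\infty}\sqrt K .
\end{equation}

\section{Stability of the sampling strategy}\label{sec:proofs}

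Two simple cases show how the ratio $r$ enters.

\begin{example}\label{ex:three}
Let $s=0$. If $r$ is an integer, then $u^\theta$ is constant, $V(u^\theta)/\sqrt K$ is unitary, and $\CC=1$. Now let $K=3$ and let $r$ be slightly larger than $1$. For $\theta$ near $1$, the integers $\lfloor mr+\theta\rfloor$ are $0,2,3$, and they are read modulo $3r$. Two nodes nearly coincide, so $\CC\gtrsim(r-1)^{-2}$.
\end{example}

For the general case we replace the matrix by a weighted inequality. The method goes back to Pavlov \cite{Pavlov}; discrete and polynomial forms appear in \cite{LS,CZ,MS}. We need a two-sided version whose constants do not depend on the separation of the nodes.

Write $\|x\|=\dist(x,K\ZZ)$ and $\jb x=1+\|x\|$. Sums over $m$ and $n$ run over one period. For a real $K$-periodic $u$, set $\lambda_m=m+u_m$ and
\[
Hu(n)=\sum_{j=1}^M\frac{u_{n+j}-u_{n-j}}j,\qquad W=e^{Hu},\qquad d_m=\prod_{n\not\equiv m}\min(1,\|\lambda_m-\lambda_n\|).
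\]
The kernel $\varphi(x)=K^{-1}(1-e^{2\pi i(x+i)/K})^{-1}$ satisfies $|\varphi(x)|\asymp\jb x^{-1}$ and $|\varphi'(x)|\lesssim\jb x^{-2}$ on $\RR$. Moreover,
\begin{equation}\label{eq:im}
x\operatorname{Im}\varphi(x)\asymp1\qquad(1\le|x|\le K/4).
\end{equation}

\begin{lemma}\label{lem:weight}
Let $\|u\|_\infty\le b$, and let $\lambda_0,\dots,\lambda_{K-1}$ be distinct modulo $K$. Up to factors depending only on $b$, $\Gamma(u)$ equals the least $\Gamma'$ such that
\begin{equation}\label{eq:weight}
\sum_nW(n)^2\Big|\sum_m\varphi(n-m)c_m\Big|^2\le\Gamma'\sum_md_m^2W(m)^2|c_m|^2\qquad\text{for all }c\in\mathbb C^K.
\end{equation}
\end{lemma}

\begin{proof}
Constants in this proof depend on $b$. Let $G(z)=\prod_{m=0}^{K-1}2\sin(\pi(z-\lambda_m)/K)$. We claim that
\begin{equation}\label{eq:G}
|G(x+i)|\asymp W(n)\quad(n\le x\le n+1),\qquad |G'(\lambda_n)|\asymp d_nW(n).
\end{equation}
Write $n+\zeta$ for the point $x+i$ or $\lambda_n$. For $0<|j|\le M$, divide the modulus of the factor with index $n+j$ by $2|\sin(\pi j/K)|$. These divisors have product $K$. If $|j|\ge j_0(b)$, Taylor's formula shows that the logarithm of the quotient is
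\[
(u_{n+j}-\operatorname{Re}\zeta)\frac\pi K\cot\frac{\pi j}K+O(j^{-2}).
\]
The terms containing $\zeta$ cancel in pairs, and $\frac\pi K\cot\frac{\pi j}K=\frac1j+O(\frac1K)$. So these logarithms add up to $Hu(n)+O(1)$. Each of the boundedly many other quotients is $\asymp1$ at $x+i$, and $\asymp\min(1,\|\lambda_n-\lambda_{n+j}\|)$ at $\lambda_n$. The factor with $j=0$ has modulus $\asymp1/K$ at $x+i$, and so does its derivative at $\lambda_n$. This proves \eqref{eq:G}.

Now $\Gamma(u)$ is the best constant in $\int_0^K|p|^2\le\Gamma\sum_m|p(\lambda_m)|^2$ for $p$ in the span of $e^{2\pi ikx/K}$, $|k|\le M$. Replacing $p(x)$ by $p(x+i)$ changes the integral by a factor between $e^{-2\pi}$ and $e^{2\pi}$. Lagrange's formula gives
\[
|p(x+i)|=2\pi e^{-\pi/K}|G(x+i)|\Big|\sum_m\varphi(x-\lambda_m)c_m\Big|,\qquad c_m=\frac{e^{-\pi i\lambda_m/K}p(\lambda_m)}{G'(\lambda_m)} .
\]
By \eqref{eq:G}, $\Gamma(u)$ is therefore comparable to the best constant $\Gamma''$ in the variant of \eqref{eq:weight} whose left side is
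\[
\sum_nW(n)^2\int_n^{n+1}\Big|\sum_m\varphi(x-\lambda_m)c_m\Big|^2dx .
\]
The two kernels differ by $O(\jb{n-m}^{-2})$. By the Cauchy--Schwarz inequality, the squared weighted norm of the resulting error is at most a constant times
\[
\sum_m|c_m|^2\sum_nW(n)^2\jb{n-m}^{-2}.
\]
Testing either inequality on a unit vector shows that the inner sum is $\lesssim\min(\Gamma',\Gamma'')d_m^2W(m)^2$. Hence $\Gamma'\asymp\Gamma''$.
\end{proof}

We record two consequences. If $u$ and $v$ both satisfy the hypotheses, and the values of $H(u-v)$ lie in an interval of length $L$, then
\begin{equation}\label{eq:compare}
\Gamma(u)\lesssim e^{2L}\big(\min_md_m(u)\big)^{-2}\,\Gamma(v).
\end{equation}
Keeping a single $n$ on the left of \eqref{eq:weight} and optimizing over $c$ gives
\begin{equation}\label{eq:row}
\Gamma(u)\gtrsim\sum_m\frac{W(n)^2}{d_m^2W(m)^2\jb{n-m}^2}.
\end{equation}

The next lemma separates the local and the slowly varying parts of the weight.

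\begin{lemma}\label{lem:jump}
Let $\|u\|_\infty\le1$ and let $1\le R\le M$ be an integer. Write $W=h\omega$, where $\log h$ consists of the terms $j\le R$ of $Hu$. Then $|\log\omega(n+1)-\log\omega(n)|\lesssim1/R$. If $u_{\nu+1}-u_\nu=J_\nu+O(1/R)$ for $|\nu-n|\le R$, and $\sum|J_\nu|\lesssim1$ over this range, then
\[
h(n)\asymp\prod_{|\nu-n|\le R}\Big(\frac R{1+|n-\nu|}\Big)^{J_\nu}.
\]
\end{lemma}

\begin{proof}
The convolution kernel defining $\log\omega$ has total variation $O(1/R)$. For the second statement, insert $u_{n+j}-u_{n-j}=\sum_{n-j\le\nu<n+j}J_\nu+O(j/R)$ into the definition of $h$ and sum first over $j$.
\end{proof}

Following Avdonin's idea, we now average the displacements. For $u=u^\theta$ and an integer $q\ge1$, let $u^{(q)}$ be the $K$-periodic sequence with $u^{(q)}_m=q^{-1}\sum_{j=0}^{q-1}\psi_{m+j}$ for $0\le m<K$.

\begin{lemma}\label{lem:avg}
We have $|H(u-u^{(q)})|\lesssim\log(1+\min(M,q))$, and the terms $j>q$ of this transform contribute $O(1)$. If $p$ is an integer coprime to $q$, then
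\[
\|u^{(q)}\|_\infty\le\frac1{2qr}+\frac{|qr-p|}{2r}.
\]
\end{lemma}

\begin{proof}
The sum of $\psi_m-\psi_{m+j}$ over an interval telescopes and has modulus at most $j$. Thus the sum of $u-u^{(q)}$ over at most $K$ consecutive indices has modulus at most $q$. Summation by parts handles the terms $j>q$. For the others use $|u-u^{(q)}|\le1$.

Next put $\beta=qr-p$, $t=mr+\theta$ and $t_\pm=t+\frac{(q-1)\beta}{2q}\pm\frac{|\beta|}2$. For $0\le j<q$,
\[
\lfloor t_-+jp/q\rfloor\le\lfloor t+jr\rfloor\le\lfloor t_++jp/q\rfloor,
\]
while $\sum_j(t_\pm+jp/q)=\sum_j(t+jr)\pm q|\beta|/2$. Hermite's identity gives $\sum_j(\frac12-\{t_\pm+jp/q\})=\frac12-\{qt_\pm\}$. Hence $|\sum_j(\frac12-\{t+jr\})|\le(1+q|\beta|)/2$. Divide by $qr$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Integers $r$ were treated in Example~\ref{ex:three}. By \eqref{eq:taylor}, $K\le B\Delta x\le e^\pi K$, so $\cond(X)\asymp\CC$. Formula \eqref{eq:sup} follows from \eqref{eq:main} by taking $M\to\infty$ and $M=1$; for $M=1$ and $r\le3/2$ we have $\kappa=2(r-1)$ and $\Sigma\asymp T^2$. It remains to prove \eqref{eq:main}. Throughout, $u=u^\theta$, and we note that $d_m\gtrsim1/T$.

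\medskip\noindent\emph{Step 1: $r$ is at distance more than $1/20$ from $1$ and $2$.}
The right side of \eqref{eq:main} is $\asymp1$, so we need $\Gamma(u)\lesssim1$. For $r\ge3$ this follows from Theorem~\ref{thm:kadec}(ii). Otherwise Dirichlet's theorem gives coprime $p,q$ with $q\le20$ and $|qr-p|\le1/21$. If $p\le2$, then $q\le2$ and $r$ is within $1/21$ of $1$ or $2$. Hence $p\ge3$, and Lemma~\ref{lem:avg} gives $\|u^{(q)}\|_\infty\le1/5.9+1/42<1/5$. Apply \eqref{eq:compare} with $v=u^{(q)}$, and then Theorem~\ref{thm:kadec}(ii).

\medskip
In the remaining steps $r=l+\eta$, with $l\in\{1,2\}$ and $0<|\eta|\le1/20$. Put
\[
q=\lfloor1/|\eta|\rfloor,\qquad R=\min(M,q).
\]
Lemma~\ref{lem:avg} with $p=lq+\operatorname{sgn}\eta$ gives
\begin{equation}\label{eq:small}
\|u^{(q)}\|_\infty\le1/q\le1/20 .
\end{equation}

\medskip\noindent\emph{Step 2: $r$ is near $2$.}
We must show that $\CC\asymp\log^2(R+2)$. For the upper bound we compare with nodes just inside Kadec's range, a device also used in \cite{CLZ}. Let $\tau=1/\log(R+2)$ and $v=(1-\tau)u+\tau u^{(q)}$. Since $|\eta|\le1/q\le\tau<1$ and $\|u\|_\infty\le\frac1{2r}\le\frac14+\frac{|\eta|}7$,
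\[
\|v\|_\infty\le\frac{1-\tau}4+\frac\tau7+\frac\tau{20}\le\frac14-\frac\tau{20}.
\]
So $\Gamma(v)\lesssim\tau^{-2}$. By Lemma~\ref{lem:avg}, $H(u-v)=\tau H(u-u^{(q)})=O(1)$. Now \eqref{eq:compare} gives $\Gamma(u)\lesssim\tau^{-2}$.

For the lower bound we may assume that $R$ is large. Put $R'=\lfloor R/4\rfloor$ and choose $\theta\equiv-(M+\frac12)\eta$ modulo $1$. For $|\nu-M|\le2R'$ we have $u_{\nu+1}-u_\nu=O(1/R)$, except at $\nu=M$, where the difference is $\pm\frac12+O(1/R)$. Apply Lemma~\ref{lem:jump} with $R'$ in place of $R$. It gives a number $w>0$ such that
\[
W(M+j)^2\asymp w\,j^{\mp1},\qquad1\le j\le R'.
\]
Let $I_1=[1,\sqrt{R'}]$ and $I_2=[2\sqrt{R'},R']$. We test \eqref{eq:weight}, using \eqref{eq:im} to exclude cancellation.

If the weight is $wj$, take $c_{M+j}=1/j$ for $j\in I_1$ and $c=0$ elsewhere. The inner sum then has modulus $\gtrsim(\log R)/j$ at $n=M+j$, $j\in I_2$. If the weight is $w/j$, take $c_{M+j}=1$ for $j\in I_2$ and $c=0$ elsewhere. The inner sum then has modulus $\gtrsim\log R$ at $n=M+j$, $j\in I_1$. In both cases $w\log^3R\lesssim\Gamma'w\log R$, as required.

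\medskip\noindent\emph{Step 3: the weight when $r$ is near $1$.}
Now $T=1+1/\eta$, and we must show that $\CC\asymp\Sigma$. Put $\rho=1+\kappa/\eta$. Since $\kappa\le\min(1,2M\eta)$,
\begin{equation}\label{eq:rho}
\kappa T\le\rho\le\min(T,3R),\qquad R\le T,\qquad 1\le(T/\rho)^\kappa\le\kappa^{-\kappa}\le2 .
\end{equation}
There are two cases, and we define $J$ accordingly:
\[
\text{(A)}\quad\theta<1-\kappa,\ \ J=\kappa;\qquad\qquad\text{(B)}\quad\theta\ge1-\kappa,\ \ J=\kappa-1 .
\]
In both, $\{(K-1)r+\theta\}=\theta+J$.

Call $\nu\in[0,K-2]$ a \emph{skip} if $\{\nu\eta+\theta\}\ge1-\eta$, and extend the set of skips $K$-periodically. Up to $O(1/R)$, the difference $u_{\nu+1}-u_\nu$ equals $1$ at a skip, $J$ at $\nu\equiv-1$, and $0$ elsewhere. Skips in $[0,K-2]$ are at least $q\ge R$ apart. Skips always exist in case (B). When they exist, the first nonnegative one and the last negative one are
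\[
\nu_+=\Big\lceil\frac{1-\theta}\eta\Big\rceil-1,\qquad\nu_-=-2-\Big\lfloor\frac{\theta+J}\eta\Big\rfloor .
\]
Thus $\nu_+-\nu_-\ge R$ in case (A), and $\nu_+-\nu_-\asymp\rho$ in case (B). Define
\[
D(n)=\min\big(R,\,1+\dist(n,\text{skips})\big),\qquad\sigma(n)=1+\rho/\jb n,
\]
with $D=R$ if there are no skips. The function $D$ is periodic and $1$-Lipschitz. In case (A) the formulas for $\nu_\pm$ give $D(0)\ge\rho/3$.

We claim that the factor $h$ of Lemma~\ref{lem:jump} satisfies
\begin{equation}\label{eq:h}
h(n)\asymp\frac R{D(n)}\,\sigma(n)^J .
\end{equation}
Put $t(n)=\max(1,R/(\rho+\jb n))$. By \eqref{eq:rho}, $t^\kappa\asymp1$. The jump $J$ contributes $\max(1,R/\jb n)^J\asymp(\sigma t)^J$ to $h(n)$, and the nearest skip contributes $R/D(n)$. In case (A) all skips are at least $R$ apart, so the others contribute $\asymp1$.

In case (B), only the pair $\nu_-,\nu_+$ and its translates can be closer than $R$. The farther member of this pair is at distance $\asymp\rho+|n|$ from $n$. Hence the second nearest skip contributes $\asymp t(n)$. Of two consecutive gaps between skips at least one is $\ge R$, so the rest contribute $\asymp1$. In both cases $h\asymp(R/D)\sigma^Jt^\kappa$, which proves \eqref{eq:h}.

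All gaps between nodes are at least $1/r$, except that $\lambda_0-\lambda_{-1}=1+J/r=\rho/T$ in case (B). So $d_m\asymp1$, except that $d_0\asymp d_{-1}\asymp\rho/T$ in case (B). Set
\[
E(n)=\min(D(n),\jb n),\qquad e_m=1\ \text{ in (A)},\qquad e_m=\sigma(m)^{1-\kappa}/d_m\ \text{ in (B)}.
\]
In case (B), \eqref{eq:rho} gives $e_0^2\asymp e_{-1}^2\asymp T^2\rho^{-2\kappa}\asymp T^{2-2\kappa}$. For the other indices, $e_m^2\lesssim\max(1,T/\jb m)^{2-2\kappa}$. Therefore, on every arc $I$ of $O(R)$ residues,
\begin{equation}\label{eq:sums}
\sum_{m\in I}e_m^2\lesssim\Sigma,\qquad\sum_{n\in I}E(n)^{-2}\lesssim1 .
\end{equation}

We also have
\begin{equation}\label{eq:ratio}
h(n)\lesssim\frac R{E(n)},\qquad\frac1{d_mh(m)}\lesssim e_m,\qquad\frac{h(n)}{d_mh(m)}\lesssim e_m\Big(1+\frac{\|n-m\|}{E(n)}\Big).
\end{equation}
Indeed, \eqref{eq:h} gives $1/(d_mh(m))\lesssim e_mD(m)/R$, and hence the second bound. If $\sigma(n)^J\le7$, the other two follow from \eqref{eq:h} and $D(m)\le D(n)+\|n-m\|$. Otherwise we are in case (A) with $\jb n<\rho/6$. Then $D(n)\ge\rho/6$ and $\sigma(n)^\kappa\le2\rho/\jb n$, which gives the first bound. With $x=\|n-m\|$, the third follows from
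\[
\frac{D(m)}{D(n)}\Big(\frac{\sigma(n)}{\sigma(m)}\Big)^\kappa\lesssim\Big(1+\frac x\rho\Big)\Big(1+\frac{\min(\rho,x)}{\jb n}\Big)\lesssim1+\frac x{\jb n}.
\]

Finally consider $\omega$, and let $v=u^{(q)}$. By Lemma~\ref{lem:avg}, or trivially if $R=M$,
\[
\log\omega(n)=\sum_{R<j\le M}\frac{v_{n+j}-v_{n-j}}j+O(1).
\]
By \eqref{eq:small} this equals $Hv(n)+O(1)$. Theorem~\ref{thm:kadec}(ii) and Lemma~\ref{lem:weight}, applied to $v$, give
\begin{equation}\label{eq:omega}
\sum_n\omega(n)^2\Big|\sum_m\varphi(n-m)g_m\Big|^2\lesssim\sum_m\omega(m)^2|g_m|^2\qquad\text{for all }g.
\end{equation}
In the sum for $\log\omega$, the terms with $j\le R+\|n-m\|$ add up to at most $\frac1{10}\log(1+\|n-m\|/R)$ in modulus. The remaining parts at $n$ and at $m$ differ by $O(1)$, by Lemma~\ref{lem:jump}. Hence
\begin{equation}\label{eq:growth}
\omega(n)/\omega(m)\lesssim(1+\|n-m\|/R)^{1/5}.
\end{equation}

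\medskip\noindent\emph{Step 4: the upper bound near $1$.}
Let $a_m=d_mW(m)|c_m|$ and $\sum a_m^2=1$. We show that the left side of \eqref{eq:weight} is $O(\Sigma)$. Partition $\ZZ/K\ZZ$ into arcs $I$ of between $R$ and $2R$ points, and let $\omega_I$ be one value of $\omega$ on $I$. Let $[I,I']$ be the cyclic distance between two arcs, counted in arcs. Call them \emph{near} if $[I,I']\le1$ and \emph{far} otherwise. For $n\in I$, split the sum over $m$ accordingly.

If $n$ and $m$ lie in near arcs, \eqref{eq:ratio} and \eqref{eq:growth} give
\[
W(n)|\varphi(n-m)c_m|\lesssim a_me_m\big(\jb{n-m}^{-1}+E(n)^{-1}\big).
\]
By Cauchy--Schwarz and \eqref{eq:sums}, the near part contributes $\lesssim\sum_I\Sigma\sum_{m\text{ near }I}a_m^2\lesssim\Sigma$.

For the far part write $F_Ic(n)=\sum_{m\text{ far from }I}\varphi(n-m)c_m$ and $\mu_I=\omega_I\sum_{m\in I}|c_m|$. By \eqref{eq:ratio}, $\mu_I\lesssim\sum_{m\in I}a_me_m$. So \eqref{eq:sums} gives $\sum_I\mu_I^2\lesssim\Sigma$. Let $g$ be obtained by replacing $c$ by its mean on each arc. Then $\sum\omega^2|g|^2\lesssim\Sigma/R$. Apply \eqref{eq:omega} to $g$, and to its restriction to the arcs near each $I$. Subtracting gives
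\[
\sum_I\omega_I^2\sum_{n\in I}|F_Ig(n)|^2\lesssim\Sigma/R .
\]
Hence there are points $n_I\in I$ with $\sum_I\omega_I^2|F_Ig(n_I)|^2\lesssim\Sigma/R^2$.

On a far pair $I\times I'$ the kernel varies by $O(R^{-1}[I,I']^{-2})$, and $c$ and $g$ have the same sum over $I'$. With \eqref{eq:growth} this gives, for $n\in I$,
\[
\omega_I|F_Ic(n)-F_Ig(n_I)|\lesssim\frac1R\sum_{I'\text{ far from }I}[I,I']^{-9/5}\mu_{I'} .
\]
Young's inequality now yields $\sum_I\omega_I^2\max_I|F_Ic|^2\lesssim\Sigma/R^2$. By \eqref{eq:ratio} and \eqref{eq:sums}, $\sum_{n\in I}W(n)^2\lesssim\omega_I^2R^2$. So the far part also contributes $O(\Sigma)$.

\medskip\noindent\emph{Step 5: the lower bound near $1$.}
Take $\theta=1-\kappa/2$, which is in case (B), and $n=\nu_+$. Then $n<M$, $\jb n\asymp\rho$ and $|\nu_-|\ge n$. By \eqref{eq:h}, $h(n)\asymp R$.

Let $0\le m\le R/2$, so that $|n-m|\lesssim R$. Skips to the left of $n$ are at least as far from $m$ as $n$ is, and skips to the right of $n$ are at least $R/2$ from $m$. Hence $D(m)\gtrsim\jb{n-m}$. Since also $\omega(m)\asymp\omega(n)$, \eqref{eq:row} and \eqref{eq:h} give
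\[
\Gamma(u)\gtrsim\sum_{0\le m\le R/2}e_m^2 .
\]
If $\kappa\le1/4$, the first term is already $\asymp T^{2-2\kappa}\asymp\Sigma$. If $\kappa>1/4$, then $R\asymp\rho\asymp T$ and $e_m^2\gtrsim(T/(m+1))^{2-2\kappa}$. The terms of $\Sigma$ are nonincreasing, so the sum is again $\gtrsim\Sigma$. \qed

\subsection{Proof of Theorem \ref{thm:short}}

(a) Constants may now depend on $r$ and $s$. Let $u=u^\theta$ and $\gamma>0$. There is a $q$, depending only on $r$ and $\gamma$, and a constant $\bar u$ with $|\bar u|\le1/2$ such that $\|u^{(q)}-\bar u\|_\infty\le\gamma$. Indeed, if $r=p/q$ then $u^{(q)}$ is constant. If $r$ is irrational, take $\bar u=0$ and use Lemma~\ref{lem:avg} with a convergent of $r$.

Let $t_m=(M-m)/K$ for $0\le m<K$, extended periodically. Rescaling and translating the nodes gives
\[
\Gamma_Q(u)=\Gamma(v),\qquad v=\frac KQ(u-\bar u+st).
\]
Here $v$ is bounded and $d_m(v)\gtrsim1$. Let $v^*$ be the same expression with $u^{(q)}$ in place of $u$. By Lemma~\ref{lem:avg}, $|H(v-v^*)|\lesssim\log(1+q)$. If $s<1/2$, choose $\gamma$ so that $\|v^*\|_\infty\le\gamma+s/2<1/4$. Then \eqref{eq:compare} and Theorem~\ref{thm:kadec}(ii) bound $\CC$ independently of $M$.

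Lemma~\ref{lem:jump} with $R=M$ gives $Ht(n)=\log(K/\jb n)+O(1)$. Also $|H(u^{(q)}-\bar u)|\le2\gamma(1+\log M)$. As $\gamma$ is arbitrary,
\[
Hv(n)=s\log(K/\jb n)+o(\log K)
\]
uniformly in $n$ and $\theta$. Let $s\ge1/2$. Taking $n=0$ and $K/4\le m\le3K/4$ in \eqref{eq:row} gives $\CC\ge K^{2s-1+o(1)}$. Comparing $v$ with $(\frac12-\gamma)t$ in \eqref{eq:compare} gives $\CC\le K^{2s-1+2\gamma+o(1)}$ for every small $\gamma>0$.

Suppose finally that $\CC$ were bounded for $s=1/2$. Increasing $s$ by $\tau\le1$ changes $v$ by $O(\tau)$. By \eqref{eq:taylor} it changes $V(v)$ by $O(\tau\sqrt K)$. So $\CC$ would also be bounded for some $s>1/2$, contrary to the lower bound.

\smallskip
(b) The Lagrange functions for the nodes $\lambda_m=m+u_m$ are
\[
\ell_m(z)=\prod_{n\ne m}\frac{\sin(\pi(z-\lambda_n)/Q)}{\sin(\pi(\lambda_m-\lambda_n)/Q)},\qquad0\le m<K .
\]
Their coefficient vectors are the rows of $V_Q(u)^{-1}$. With $\mathcal L(u)=\max_m\sup_\RR|\ell_m|$, it follows that $\mathcal L(u)^2\le\Gamma_Q(u)\le K^2\mathcal L(u)^2$. Each $\ell_m$ has exponential type less than $\pi$, so its suprema on $\RR$ and on $\RR+i$ are comparable.

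Take $z=x+i$ and pass from $u=0$ to $u=u^\theta$. The modulus of each sine is multiplied by $\exp O(1/(1+y))$, where $y$ is the distance modulo $Q$ from $n$ to $x$ or to $m$, respectively. The only exception is a denominator with $\{m,n\}=\{0,K-1\}$, whose multiplier is $\gtrsim1/T$ and $\lesssim1$. Summing the harmonic series gives
\[
K^{-O(1)}\mathcal L(0)\le\mathcal L(u^\theta)\le TK^{O(1)}\mathcal L(0).
\]

It remains to show that $\sqrt\Pi\le\mathcal L(0)\le2K\sqrt\Pi$. By continuity we may assume $Q>K$. Rotate the nodes to $w_m=e^{2\pi im/Q}$, $|m|\le M$, and put $P(z)=\prod_m(z-w_m)$ and $b_j=2\sin(\pi j/Q)$. At $-1$ the central Lagrange polynomial has modulus $|P(-1)|/(2|P'(1)|)=\sqrt\Pi$. This is the lower bound.

For $0\le m<M$ we have $|P'(w_{m+1})/P'(w_m)|=b_{M+m+1}/b_{M-m}\ge1$. By symmetry, $|P'(w_m)|\ge|P'(1)|$ for all $m$. By the Gaussian binomial theorem, the coefficients of $-P(-z)$ are the positive numbers $\prod_{j=1}^kb_{K+1-j}/b_j$. Thus $|P|\le|P(-1)|$ on the closed unit disc. Bernstein's inequality gives $|P(z)/(z-w_m)|\le K|P(-1)|$ there, and the upper bound follows. \qed

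\subsection{Proof of Theorem \ref{thm:opt}}

Put $r=1/(2N\epsilon)$ and $\eta=r-1$, so that again $T=r/\eta$.

\medskip\noindent\emph{Lower bound.}
We average over translations of the spectrum, in the spirit of \cite{KNO}. We may assume $T>2$, so that $\eta<1$. Normalize $\Omega=\bigcup_{m=0}^{K-1}[mr,mr+1]$. The union $Z$ of the gaps between the bands lies in $\Omega+1$. Let $D^-(Y)=K$, and let $Y$ have frame bounds $0<A\le B<\infty$. By modulation, $B$ is also an upper bound for $\BB(Z)$, and $Y$ has a finite upper bound for every bounded spectrum.

Fix $1<t<\min(K-1,T)$ and $\gamma>0$. The interval $I=[0,K+(K-1-t)\eta]$ is longer than $K$. By Landau's theorem there is $f\in\BB(I)$ with $\|f\|_2=1$ and $\|f\|_{\ell^2(Y)}\le\gamma$. For $0\le\alpha\le t\eta$, the function $e^{2\pi i\alpha x}f(x)$ has spectrum in $\Omega\cup Z$ and the same sample norm.

Since $t\eta<r$, an interval of length $t\eta$ meets $Z$ in measure at most $\eta$. By Fubini's theorem, some $\alpha$ gives $e^{2\pi i\alpha x}f=f_1+f_2$ with $f_1\in\BB(\Omega)$, $f_2\in\BB(Z)$ and $\|f_2\|_2^2\le1/t$. Therefore
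\[
\sqrt{A(1-1/t)}\le\|f_1\|_{\ell^2(Y)}\le\gamma+\sqrt{B/t}.
\]
Letting $\gamma\to0$ gives $B/A\ge t-1$. Hence $\cond(Y)\ge\min(K-2,T-1)$.

\medskip\noindent\emph{Upper bound when $K\le T$.}
Use the periodic grid with $\Delta x=1/(2N)$ and $\delta x=\Delta x/(K+1)$. Since $(K-1)\eta\le1$, the numbers $\lfloor mr+\theta\rfloor$, $0\le m<K$, are distinct elements of $\{0,\dots,K\}$. Up to unimodular factors, the matrix in Lemma~\ref{lem:fiber} is then the Fourier matrix of order $K+1$ with one row and one column deleted. Its Gram matrix is $(K+1)\mathrm{Id}-zz^*$ with $\|z\|^2=K$. So $\cond=K+1$.

\medskip\noindent\emph{Upper bound when $K>T$.}
Normalize $\epsilon=1$, so that $2N=1/r$. We place the clusters on the lattice of microscale periods; compare the combination of cosets in \cite{KN}. For $\Lambda\subset\ZZ$ let $Y=\Lambda+\{k/K:0\le k<K\}$. Given $f=\sum_mf_m(x)e^{2\pi imx}\in\BB(\Omega)$, put
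\[
g_k(x)=\sum_{|m|\le M}f_m(x+k/K)e^{2\pi imk/K}.
\]
Then $g_k\in\BB([-N,N])$, $f(n+k/K)=g_k(n)$ for $n\in\ZZ$, and $\sum_k\|g_k\|_2^2=K\|f\|_2^2$. So it suffices to find $\Lambda\subset\ZZ$ of density $1/r$ whose frame bounds for $\BB([-N,N])$ have ratio at most $T+C$.

For $a\ge2$ we round $a\ZZ$ as in first-order sigma-delta quantization. Let $\Lambda_a$ consist of the integers
\[
l_m=\lfloor am(m+1)/2\rfloor-\lfloor am(m-1)/2\rfloor=a(m+y_m),\qquad m\in\ZZ .
\]
Every sum of consecutive $y_m$ telescopes and has modulus less than $1/a$. Also $l_{m+1}-l_m$ is an integer larger than $a-2$, so it is at least $a/3$. Apply Theorem~\ref{thm:kadec}(iii) with $b=1/2$, $\delta=1/3$, $q=4$, $\gamma=1/8$, and also part (i) when $a\ge8$. On an interval of length $1/a$, the exponentials with frequencies in $\Lambda_a$ then form a Riesz basis with bounds $A_a/a$ and $B_a/a$, where
\[
1/A_a\le1+C/a,\qquad B_a\le C .
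\]

If $r\ge2$, take $\Lambda=\Lambda_r$, which has bounded ratio. If $r<2$, take $\Lambda=\ZZ\setminus\Lambda_T$, which has density $1-1/T=1/r$. In $L^2(\RR/\ZZ)$, let $P_1$ be multiplication by the indicator of $[-N,N]$. Let $P_2$ be the orthogonal projection onto the closed span of $e^{-2\pi il\xi}$, $l\in\Lambda_T$. The arc complementary to $[-N,N]$ has length $1/T$, so
\[
\|P_2P_1\|^2=\|P_1P_2\|^2\le1-A_T/T .
\]
By Parseval's identity, the frame bounds of $\Lambda$ lie in $[A_T/T,1]$. Their ratio is at most $T/A_T\le T+C$. \qed

\begin{remark}\label{rem:corr}
For fixed $M$ and $r$ at the Landau rate, Theorem~\ref{thm:short}(b) shows that $\CC$ has order $Q^{4M}$ as $Q\to\infty$. So the exponent $2M$ in the arXiv version of \cite{EF} is too small; the last step there uses the norm of $V^{-1}$ where its square is needed. The bound in \cite[Theorem 1]{Fred} stays finite as $r\downarrow1$ with $M$ fixed and $s=0$. Example~\ref{ex:three} shows that it needs a factor for the gap between the last node and the first.
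\end{remark}

\begin{remark}
In $\RR^d$, the sampling operator of $X^d$ on functions with spectrum in $\Omega^d$ is the $d$th tensor power of the one-dimensional operator. With the weight $(\Delta x/K)^d$ in \eqref{eq:C}, its stability constant is exactly $\CC^d$. Theorems~\ref{thm:main} and~\ref{thm:short} therefore carry over to product grids, with all bounds raised to the power $d$.
\end{remark}

\section{Conclusions}\label{sec:concl}

When each patch covers one microscale period and $\Delta x/\epsilon>1$ is fixed, the grid of Engquist and Frederick is stable uniformly in the number of harmonics. At the Landau rate its stability constant is given, up to an absolute factor, by \eqref{eq:main}. Uniformity survives if the patch is shortened by a fixed amount less than half a cell, and it is lost at half a cell. The loss near $\Delta x=2\epsilon$ can be removed by moving the clusters. Near $\Delta x=\epsilon$, a ratio of frame bounds of about $\min(K,T)$ is unavoidable at the Landau density, and it is attained.

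For $s>0$ we have determined $\CC$ only to the precision of Theorem~\ref{thm:short}. The lower bounds have been proved only at the Landau rate, and the exact order of the constant for oversampled grids is not settled here.

\end{document}
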